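# A STAIRCASE LAW FOR THE NUMBER OF CONCEPTS LEARNABLE AT HIGH ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dietterich (1989) gave a counting bound on the number of Boolean concepts that one algorithm can learn from $m$ distinct random examples, with error $\epsilon$ and confidence $1-\delta$. He predicted that it could be tightened. We determine how far it can be tightened when $m\to\infty$, $\epsilon m$ tends to a positive constant, and the fraction of instances seen tends to a limit below one. For every fixed $\delta$ outside a discrete set, the true maximum is within a constant factor of the counting bound divided by $m^w$. The integer $w$ is the width of the shortest interval to which a suitable binomial or Poisson distribution gives probability above $1-\delta$. For example, with half of the $N$ instances seen, three errors allowed, and $\delta=1/10$, the counting bound has order $2^mN^3$ and the maximum has order $2^m$.

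## INTRODUCTION

How many more concepts can an algorithm learn if it is allowed a few errors? Does counting give the right answer?

Dietterich (1989) observed that a learner makes one guess for each labeling of a sample, and that each guess is close to a limited number of concepts. This yields an upper bound on the number of concepts learned. In his experiment the learner saw half of the instances and was allowed one error. The bound was 88, and the best algorithm tested learned 10 concepts. He left open how much of the gap is due to the bound.

The closest later work is that of Almuallim and Dietterich (1992), who call the number of concepts learned the *coverage*. They extended the upper bound and introduced the Multi-Balls algorithm, which learns Hamming balls around well-separated centers. It reaches the optimal coverage once the sample size is multiplied by a constant. Because the counting bound contains the factor $2^m$, a guarantee of this kind leaves an exponential uncertainty in the coverage at a given $m$.

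We remove this uncertainty, up to a constant factor, for error rates of order $1/m$, under the restrictions stated in the abstract. We first state the result and evaluate it in some examples. We then prove the lower bound, which combines the balls of Almuallim and Dietterich with random linear coding (Elias, 1955). Most of the paper concerns the matching upper bound, which holds for arbitrary algorithms and arbitrary sets of concepts.

## NOTATION

Let $U$ be the set of Boolean $n$-tuples and $N=2^n$. Concepts are subsets of $U$, and $\oplus$ denotes symmetric difference. We take the number of permitted errors, $t=\epsilon N$, to be a positive integer.

A *sample* $S$ is a uniformly random $m$-subset of $U$. For a target $h$, the algorithm receives the *training set* $(S,h\cap S)$ and returns a guess $\hat h$. Its *error set* is $E=h\oplus\hat h$. Correcting a guess on $S$ never hurts, so we assume $E\cap S=\emptyset$. The pair $(h,S)$ is a *win* if $|E|\le t$. The concept $h$ is *frequently approximately correctly* (FAC) learned if $(h,S)$ is a win with probability at least $1-\delta$.

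Let $F^*$ be the largest number of concepts FAC-learned by one algorithm. Dietterich's Theorem 1 states that, for $m\le N-t$,
$$F^*\le \frac{D}{1-\delta},\qquad\text{where}\quad D=2^m\sum_{i=0}^{t}\binom{N-m}{i}.$$

Throughout, $\delta\in(0,1)$ is fixed and the other parameters follow a sequence with
$$m\to\infty,\qquad \epsilon m\to\mu\in(0,\infty),\qquad m/N\to\alpha\in[0,1).\tag{1}$$
In the *dense case*, $\alpha>0$, the integer $t$ is eventually constant, and we treat it as fixed. In the *sparse case*, $\alpha=0$, we have $t\to\infty$. The sparse case includes samples of size polynomial in $n$.

Write $v(j)=\sum_{i\le j}\binom Ni$. In both cases $N/t=\Theta(m)$, and $\binom{N-m}{t}/\binom Nt$ has a positive limit. Hence, for each fixed $j$ with $0\le j\le t$,
$$2^m v(t-j)=\Theta\left(2^m\binom N{t-j}\right)=\Theta(D/m^j).\tag{2}$$

## THE STAIRCASE

Suppose that a target differs from one of many known centers in $r$ exceptional places. If too few exceptions fall in the sample, the remaining ones exceed the error allowance. If too many fall in the sample, the center cannot be identified. Learning therefore succeeds when the number of sampled exceptions lies in an interval. Widening that interval by one divides the affordable number of centers by about $m$.

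This suggests the following definition. For integers $w\ge0$, let
$$\beta(w)=\begin{cases}\displaystyle\max_{r\ge0}\ \Pr[\,t-w\le \mathrm{Bin}(r,1-\alpha)\le t\,]&\text{in the dense case},\\[2mm] \displaystyle\max_{j\ge0}\ \Pr[\,j\le \mathrm{Poisson}(\mu)\le j+w\,]&\text{in the sparse case},\end{cases}$$
with maxima over integers. Put $\beta(-1)=0$. The sequence $\beta(w)$ increases to 1, and in the dense case it reaches 1 at $w=t$.

**Theorem 1** *Assume (1). If $w\ge0$ is an integer with $\beta(w-1)<1-\delta<\beta(w)$, then*
$$F^*=\Theta(D/m^w).$$

Only the values $\delta=1-\beta(w)$ are excluded. The theorem follows from Theorems 2 and 3 below.

Table 1 uses the sampling fraction and confidence of Dietterich's experiment. For $\alpha=1/2$ and $w<t$, the maximum defining $\beta(w)$ is attained at $r=2t-w$. For example, $t=3$ gives $\beta(2)=7/8<9/10$, so $w=3$.

Table 1: Exponents of $N$ when $m=N/2$ and $\delta=1/10$.

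| Errors allowed, $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Exponent in $D/2^m$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
| Exponent in $F^*/2^m$ | 0 | 0 | 0 | 1 | 1 | 2 | 2 | 3 |

For a sparse example, take $\mu=1$ and $\delta=1/10$. Then $\beta(1)=2/e<0.9<5/(2e)=\beta(2)$, so $F^*=\Theta(D/m^2)$.

## A LOWER BOUND

Our algorithm fits a parity of fixed features, tolerating a bounded number of exceptions, and then memorizes the exceptions it has seen.

**Theorem 2** *Assume (1), and fix an integer $0\le w\le t$ with $1-\delta<\beta(w)$. Some algorithm FAC-learns $\Omega(D/m^w)$ concepts. Given a fixed table of $O(m^2n)$ bits, it runs in time polynomial in $m$ and $n$.*

**Proof:**

In the dense case, let $r$ attain the maximum defining $\beta(w)$. In the sparse case, let $r=t+j$, where $j$ attains the maximum. In both cases $k=r-t+w$ is a nonnegative constant. By the binomial and Poisson limits of the hypergeometric distribution, every $r$-set $X\subseteq U$ satisfies
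$$\Pr_S[\,|X\cap S|\le k\ \text{ and }\ |X\setminus S|\le t\,]=\beta(w)+o(1).\tag{3}$$

Fix $0<\eta<\min\{1/2,\ \beta(w)-(1-\delta)\}$. Let $\ell$ be the largest integer with
$$2^{\ell-m}\sum_{i\le k}\binom mi\le\eta^2.$$
Identify $U$ with the field of order $2^n$, and choose $\ell$ independent uniform polynomials of degree less than $m$ over this field. Let $\phi(u)\in\mathbb F_2^\ell$ list the first bits of their values at $u$. For $a\in\mathbb F_2^\ell$, put $c_a=\{u:\langle a,\phi(u)\rangle=1\}$. If $a\ne0$ and $S$ is fixed, polynomial interpolation shows that $c_a\cap S$ is a uniformly random subset of $S$.

Say that $S$ *confuses* $X$ if $|(c_a\oplus X)\cap S|\le k$ for some $a\neq0$. For fixed $S$ and $X$, this has probability at most $\eta^2$. Call an $r$-set *clear* if at most a fraction $\eta$ of samples confuse it. By Markov's inequality, the expected fraction of clear sets is at least $1-\eta$. Fix polynomials for which at least half of the $r$-sets are clear. Their coefficients form the table.

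The algorithm looks for a $c_a$ that disagrees with at most $k$ examples, by solving $O(m^k)$ linear systems. It takes $a=0$ if there is none. It returns $c_a$, corrected on the sample.

Suppose that the target is $c_a\oplus X$ with $X$ clear. If the event in (3) holds and $S$ does not confuse $X$, then $a$ is the only solution, and the error set is $X\setminus S$. The probability of a win is thus at least $\beta(w)-\eta-o(1)$, which eventually exceeds $1-\delta$.

These targets are distinct. If $c_a\oplus X=c_{a'}\oplus X'$ with $a\neq a'$, then every sample with $|X'\cap S|\le k$ confuses $X$. By (3), such samples have probability greater than $\eta$, so $X$ is not clear. The algorithm therefore learns at least
$$2^{\ell-1}\binom Nr=\Theta\left(\frac{2^m}{m^k}\cdot m^k\binom N{t-w}\right)=\Theta(D/m^w)$$
concepts. $\square$

## AN UPPER BOUND

An arbitrary algorithm need not use centers, and it may explain the same target differently on different samples. Nevertheless, it obeys the same trade-off, even on average over the targets.

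**Theorem 3** *Assume (1), and fix an integer $0\le w<t$. Let $H$ be a set of concepts with $|H|\,m^{w+1}/D\to\infty$. Draw $h$ uniformly from $H$, independently of $S$. Then every algorithm satisfies*
$$\Pr[(h,S)\text{ is a win}]\le\beta(w)+o(1).$$

This also covers randomized algorithms, since their random choices can be fixed so as to maximize the left side.

To deduce Theorem 1, use Theorem 2 for the lower bound. For $w=0$, the upper bound is Dietterich's. For $w\geq1$, suppose that $F^*m^w/D\to\infty$ along a subsequence. Apply Theorem 3, with $w-1$ in place of $w$, to the concepts learned by an optimal algorithm. It gives $1-\delta\le\beta(w-1)$, a contradiction.

We prove Theorem 3 in the next two sections. In both, put $\tau=t-w$ and $b=v(\tau-1)$. By (2), the assumption on $H$ says that
$$2^m b=o(|H|).\tag{4}$$
The *cell* of a training set consists of the members of $H$ consistent with it. Its *group* consists of the members of the cell within distance $t$ of the guess. For each $S$, the $2^m$ cells partition $H$.

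## THE DENSE CASE

We will attach to each target and sample a set of "unseen exceptions." Its size will be a mixture of binomial variables, and it will lie between $\tau$ and $t$ for nearly every win. The following lemma supplies the set. Its inspection procedure is modeled on Crapo's (1969) partition of the subsets of a matroid according to basis activities.

**Lemma 1** *Let $\mathcal K$ be a family of nonempty subsets of $U$, and let $W$ contain each instance independently with probability $q$. There is a set $T\subseteq W$, determined by $\mathcal K$ and $W$, with the following properties.*

1. *$T$ meets every member of $\mathcal K$ contained in $W$.*
2. *Each $e\in T$ has a member $K_e\in\mathcal K$ with $K_e\subseteq W$ and $K_e\cap T=\{e\}$.*
3. *The distribution of $|T|$ is a mixture of the distributions $\mathrm{Bin}(r,q)$, $r\ge0$.*

**Proof:**

We inspect instances one at a time for membership in $W$. Let $I$ be the set of uninspected instances, initially $U$. Call a member of $\mathcal K$ *alive* if all of its inspected elements are in $W$. As long as there is an $e\in I$ such that $I\setminus\{e\}$ meets every alive member, inspect the first such $e$. The set $I$ always meets every alive member. When the procedure stops, put $T=I\cap W$.

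Members contained in $W$ are always alive, which proves property 1. At the end, each $e\in I$ has an alive member $K_e$ with $K_e\cap I=\{e\}$. If also $e\in W$, then $K_e\subseteq W$, which proves property 2. Given the results of the inspections, $I$ is determined and its elements belong to $W$ independently with probability $q$. This proves property 3. $\square$

To choose $\mathcal K$ we use sunflowers, in the manner of the delta-system method (see Füredi, 1983). For $P\geq 2$, a *$P$-sunflower* is a family of $P$ distinct sets whose pairwise intersections all equal one set, the *core*. By the theorem of Erdős and Rado (1960), every family of more than
$$s(P)=(t+1)!\,P^t$$
sets of size at most $t$ contains a $P$-sunflower.

**Proof of Theorem 3 for $\alpha>0$:**

*Step 1: Constants.* Fix $\eta\in(0,1/2)$. Put $\gamma=\eta(1-\alpha)/t$ and $Q(P)=\lceil 8^ts(P)/\eta\rceil$. Choose integers $P_1<P_2<\cdots$, independent of $N$, such that $P_1\ge1+2^t/\eta$ and
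$$\Pr[\,\mathrm{Bin}(P_{i+1}-1,\gamma^t)<Q(P_i)+t\,]\le\frac{\eta}{t+1}.\tag{5}$$

Consider a win with guess $\hat h$ and error set $E$. Let $\mathcal F$ be the family of sets $g\oplus\hat h$, where $g$ ranges over its group. Call $K\subseteq E$ *$P$-loose* if $E$ belongs to a $P$-sunflower in $\mathcal F$ with core $E\setminus K$. This property is preserved when $P$ decreases.

Since $E$ has at most $2^t$ subsets, there are at most $2^t$ indices $i$ for which some subset is $P_i$-loose but not $P_{i+1}$-loose. We can therefore choose $i\le\lceil2^t/\eta\rceil$ so that wins with such a subset have probability at most $\eta$. Write $P=P_i$, $P'=P_{i+1}$, and $Q=Q(P)$. These numbers may depend on $N$, but they are bounded.

*Step 2: Discarding atypical wins.* Say that $B\subseteq E$ *pins* a win if $B$ meets every $P$-loose subset of $E$.

For a fixed training set, a given $B$ pins at most $s(P)$ wins. Otherwise the error sets of those wins would contain a $P$-sunflower, whose core contains $B$. Removing the core from one member would give a $P$-loose set disjoint from $B$.

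Call a win *bad* if any of the following holds.

- **(a)** Some subset of $E$ is $P$-loose but not $P'$-loose.
- **(b)** The empty set is $P$-loose.
- **(c)** The win is pinned by a set of size less than $\tau$.
- **(d)** The win is pinned by a set $B$ for which at least $Q$ members $g$ of its cell satisfy $B\subseteq g\oplus\hat h$ and $|g\oplus\hat h|\le3t$.

Case (a) has probability at most $\eta$ by Step 1.

In case (b), $E$ is a proper subset of at least $P-1$ members of $\mathcal F$. Each member has at most $2^t$ subsets, so a training set has at most $2^t|\mathcal F|/(P-1)\le\eta|\mathcal F|$ such wins. Their total probability is at most $\eta$.

Case (c) has probability at most $2^mb\,s(P)/|H|$, which is $o(1)$ by (4).

For case (d), consider a cell with $z$ members. Each member accounts for at most $8^t$ sets $B$, so at most $8^tz/Q$ sets qualify. Together they pin at most $8^tz\,s(P)/Q\le\eta z$ wins. The total probability is again at most $\eta$.

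Bad wins therefore have probability at most $3\eta+o(1)$.

*Step 3: A family depending only on the target.* For $h\in H$, let $\mathcal K_h$ consist of all nonempty sets that are $P'$-loose for some win $(h,S')$. For each $K\in\mathcal K_h$, fix one sunflower that shows this. Its other members correspond to distinct concepts $g_1,\dots,g_{P'-1}\in H$ with
$$g_j\oplus h=K\cup L_j,$$
where the sets $L_j$ are pairwise disjoint, and $K$ and each $L_j$ have size at most $t$. Call these concepts the *witnesses* of $K$.

*Step 4: A slightly larger sample.* Independently of $h$, let $R$ contain each instance independently with probability $\alpha+\gamma$. Generate $S$ as a uniform $m$-subset of $R$, or of $U$ if $|R|<m$. By symmetry, $S$ is uniform. With probability $1-o(1)$, we have $|R|=(\alpha+\gamma+o(1))N$ and $S\subseteq R$.

Apply Lemma 1 to $\mathcal K_h$ and $W=U\setminus R$, obtaining $T$. Select the first $\min\{|T|,t+1\}$ elements $e$ of $T$, together with sets $K_e$ as in property 2. These choices depend only on $h$ and $R$. We discard two more events.

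- **(e)** The pair $(h,S)$ is a win and $E$ meets $R$.
- **(f)** Some selected $K_e$ has fewer than $Q+t$ witnesses with $L_j\cap S=\emptyset$.

Given $h$, $S$, and $|R|\ge m$, the set $R\setminus S$ is uniform among subsets of $U\setminus S$ of its size. So (e) has probability at most $t\gamma/(1-\alpha)+o(1)=\eta+o(1)$.

For (f), condition instead on $h$ and on a set $R$ of typical size. Instances outside $R$ are outside $S$. Any bounded collection of instances in $R$ fall outside $S$ asymptotically independently, each with limiting probability $\gamma/(\alpha+\gamma)\ge\gamma$. The sets $L_j$ belonging to one $K_e$ are disjoint. By (5) and a union bound, (f) has probability at most $\eta+o(1)$.

*Step 5: The size of $T$.* Consider a win that is not bad, with $S\subseteq R$, for which neither (e) nor (f) occurs. We claim that $\tau\le|T|\le t$.

Every $P$-loose subset of $E$ is nonempty, is $P'$-loose, and lies in $W$. It therefore belongs to $\mathcal K_h$ and meets $T$. Thus $B=T\cap E$ pins the win. Since (c) fails, $|T|\ge|B|\ge\tau$.

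Suppose that $|T|>t$. Then some selected $e$ lies outside $E$, and so $K_e\cap B=\emptyset$. Also $K_e\cap S=\emptyset$, because $K_e\subseteq W$. At least $Q+t$ witnesses of $K_e$ have $L_j\cap S=\emptyset$, and at most $t$ of the disjoint sets $L_j$ meet $B$. Hence at least $Q$ witnesses agree with $h$ on $S\cup B$. Each of them lies in the cell and satisfies
$$B\subseteq g_j\oplus\hat h,\qquad |g_j\oplus\hat h|\le|E|+|K_e|+|L_j|\le3t.$$
This is case (d), a contradiction. The claim follows.

By property 3 of Lemma 1,
$$\Pr[\text{win}]\le\max_{r\ge0}\Pr[\,\tau\le\mathrm{Bin}(r,1-\alpha-\gamma)\le t\,]+5\eta+o(1).$$
The probability inside the maximum tends to zero as $r\to\infty$, uniformly for $\gamma\le(1-\alpha)/2$. The maximum is therefore continuous at $\gamma=0$. Letting $\eta\to0$ completes the proof. $\square$

## THE SPARSE CASE

The constants in the preceding proof grow with $t$, so $t\to\infty$ needs another argument. Here the error sets of a target on different samples nearly coincide. We use one of them as a reference and move its elements into the sample one at a time. The wins along such a chain will occupy an interval of width at most $w$. This use of chains follows Erdős (1945) and Lubell (1966).

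**Proof of Theorem 3 for $\alpha=0$:**

Fix $\eta\in(0,1)$. Let $\pi_i=e^{-\mu}\mu^i/i!$, and fix $k$ with $\sum_{i>k}\pi_i\le\eta$. Implied constants may depend on $\eta,k,w$, and $\mu$.

*Step 1: Error sets nearly coincide.* Let $S'$ be an independent second sample, with guess $\hat h'$ and error set $E'$. We claim that
$$\Pr[\,|E|\le t,\ \ |E'|\le t,\ \ |E'\cap S|\le k,\ \ |E\oplus E'|>2(k+w)\,]=o(1).\tag{6}$$

Fix $S$ and $S'$, and count the targets in this event. The labels on $S'$ determine $\hat h'$. Together with $E'\cap S$, they determine the labels on $S$ and hence $\hat h$. So there are $O(2^mm^k)$ possible pairs $(\hat h,\hat h')$.

Each pair determines $E\oplus E'=\hat h\oplus\hat h'$. Put $d=\lceil|E\oplus E'|/2\rceil$, so that $k+w+1\le d\le t$ and $|E\cap E'|\le t-d$. The set $E$ is the union of $E\cap E'$ and a subset of $E\oplus E'$. It therefore has at most $4^dv(t-d)$ possible values.

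For $1\le j\le t$ we have $v(j-1)\le v(j)\,t/(N-t)$, and $t/(N-t)=O(1/m)$. Thus $4^dv(t-d)$ is decreasing in $d$ for large $m$, and it is $O(b/m^k)$ at $d=k+w+1$. The total count is $O(2^mb)$, and (4) gives (6).

*Step 2: Reference sets.* Call $h$ *regular* if $\Pr_{S'}[\tau\le|E'|\le t]\ge\eta$. For regular $h$, choose among these samples $S'$ one that minimizes the probability, over $S$, of the event in (6). Let $Y_h$ be its error set. The minimum is at most $1/\eta$ times the probability of that event given $h$ alone. For other $h$, let $Y_h$ be any $t$-set. In all cases $\tau\le|Y_h|\le t$, so uniformly in $h$,
$$\Pr_S[\,|S\cap Y_h|=i\,]=\pi_i+o(1)\qquad(0\le i\le k).\tag{7}$$

Call a win *good* if $|S\cap Y_h|\le k$, if $|Y_h\setminus E|\le2(k+w)$, and if its group has at least $\eta|H|/2^m$ members. We bound the probability of the other wins.

- The first condition fails with probability at most $\eta+o(1)$, by (7).
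- Wins with $|E|<\tau$ have probability at most $2^mb/|H|=o(1)$. Hence wins with an irregular target have probability at most $\eta+o(1)$.
- Wins with a regular target that satisfy the first condition and violate the second have probability $o(1)$, by (6).
- Wins that violate the third condition have probability at most $\eta$, since each sample has $2^m$ groups.

It remains to show that good wins have probability at most $\beta(w)+o(1)$.

*Step 3: A random chain.* Given $h$, list $Y_h$ in uniformly random order as $y_1,y_2,\dots$. Independently, list its complement in uniformly random order as $u_1,u_2,\dots$. For $0\le i\le k$, put
$$S_i=\{y_1,\dots,y_i\}\cup\{u_1,\dots,u_{m-i}\}.$$
Given $h$, this set is distributed as $S$ conditioned on $|S\cap Y_h|=i$. We claim that, for $j\geq w+1$ and $i+j\le k$,
$$\Pr[\,(h,S_i)\text{ and }(h,S_{i+j})\text{ are both good wins}\,]=o(1).\tag{8}$$

Let $J=S_{i+j}\setminus S_i$ and $J'=S_i\setminus S_{i+j}$. Given $h$ and $S_i$, these are independent uniform $j$-subsets of $Y_h\setminus S_i$ and $S_i\setminus Y_h$, respectively. If $(h,S_i)$ is a good win, then $J$ lies in its error set with probability $1-O(1/t)$. By (7), every value of $(h,S_i,J,J')$ has probability at most
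$$\frac{O(1)}{|H|\binom Nm\binom tj\binom mj}.$$

Fix an $m$-set $S$ and a $j$-set $J'\subseteq S$. To prove (8), it suffices to show, uniformly in these choices, that only $o\big(|H|\binom tj\big)$ pairs $(h,J)$ have both of the following properties:

- $(h,S)$ is a win whose error set contains $J$;
- $(h,(S\setminus J')\cup J)$ is a good win.

Fix a labeling of $S$, with guess $\hat h$. Let $z$ be the number of members of $H$ that agree with this labeling on $S\setminus J'$. Suppose that $(h,J)$ is a pair as above and that $h$ has this labeling.

The group of the second win has at least $\eta|H|/2^m$ members, all among those $z$ concepts. Each member $g$ agrees with $h$ on $J$ and is within distance $2t$ of $h$. It therefore satisfies $J\subseteq g\oplus\hat h$ and $|g\oplus\hat h|\le3t$. A single $g$ can do so for at most $\binom{3t}j$ sets $J$. The number of sets $J$ that occur for this labeling is thus at most
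$$\frac{z\binom{3t}j2^m}{\eta|H|}.$$

Each $J$ occurs with at most $v(t-j)\le b$ targets, because $h\oplus\hat h$ contains $J$ and has size at most $t$. The numbers $z$ sum to $2^j|H|$ over all labelings of $S$. By (4), the total number of pairs is at most
$$\frac{2^j}{\eta}\binom{3t}j2^mb=o\left(|H|\binom tj\right).$$
This proves (8).

*Step 4: Summing along the chain.* Let $\Gamma$ be the set of indices $i\le k$ for which $(h,S_i)$ is a good win. By (8), with probability $1-o(1)$ the set $\Gamma$ lies in an interval of width $w$. By (7),
$$\Pr[\text{good win}]=\mathbb E\sum_{i\in\Gamma}\pi_i+o(1)\le\beta(w)+o(1).$$
Hence $\Pr[\text{win}]\le\beta(w)+3\eta+o(1)$, and $\eta$ is arbitrary. $\square$

## IMPLICATIONS

First, in the range (1), Dietterich's prediction holds in a precise form. His bound has the right order when $1-\delta<\beta(0)$. It is too large by one more factor of $m$ each time the required confidence passes another value $\beta(w)$. If the sampling fraction, confidence, and single permitted error of his experiment are kept while $n$ grows, the bound overestimates by a factor of order $2^n$.

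Second, the loss comes from the randomness of the sample. A learner that always receives the same $m$ instances can memorize their labels and guess "negative" elsewhere. It learns exactly $D$ concepts.

Third, unlimited computation gains at most a constant factor under the conditions of Theorem 1. The algorithm of Theorem 2 uses fixed features and linear algebra. With a constant number of additional examples, it learns as many concepts as any algorithm can learn from $m$. This includes algorithms that construct new features from the data.

These results are asymptotic, so they do not give the exact optimum for $n=3$. They also do not cover $m/N\to1$ or $\epsilon m\to\infty$. Within the range (1), it remains to find the leading constants and the order of $F^*$ at the jumps $1-\delta=\beta(w)$. At such a jump, our bounds place $F^*$ between constant multiples of $D/m^{w+1}$ and $D/m^w$.
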